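# HITTING TIMES, COVER TIMES AND MINIMAX ESTIMATION OF THE STATIONARY DENSITY OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary Markov chain have an unknown density $f$, $1/2\le f\le2$, with respect to the invariant law of a known reversible chain with finite relaxation time $\tau$. Assume that its Dirichlet form dominates a multiple of the reference form, and that the model contains a suitable family, such as the Barker chains built from the reference chain. We bound the minimax risk from both sides, with constants that do not depend on the reference chain. On any state space, up to a term $\sqrt{\tau/n}$, the risk at a point under a modulus of continuity is determined by mean hitting times. On a finite space the uniform risk is of order $\min\{1,\sqrt{t_{\rm cov}/n}\}$, where $t_{\rm cov}$ is the cover time. For Hölder densities and a reference random walk on a torus, both risks are given, up to $\sqrt{\tau/n}$, by a Gaussian free field. We also find the minimax rates for Langevin diffusions on a torus, with smoothness at least two and any sampling step at most one. The uniform lower bounds rest on an inequality that holds for every seminorm loss in any experiment with a quadratic Kullback–Leibler bound.

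*Key words and phrases:* Kernel estimator, minimax risk, capacity, cover time, Gaussian free field.

## 1. Introduction

Kernel estimation of the stationary density of a Markov chain goes back to Roussas (1969) and Rosenblatt (1970). Campos and Dorea (2005) allowed an arbitrary reference measure $\nu$ and arbitrary weights,

$$f_n(x)=\frac1n\sum_{k=1}^nW(h,x,X_k).\tag{1.1}$$

Under $\varphi$-mixing they bounded the variance by a multiple of $1/(n\nu(B))$, where $B$ is the ball of radius $h$ about $x$. This is the order found for independent data; see also Lacour (2008). It leaves open which weights should be used, and whether some other estimator does better.

The answers depend on the dynamics, which these bounds hide in a constant. For diffusions, Dalalyan and Reiss (2007), Strauch (2018) and Dexheimer *et al.* (2020) obtained rates different from the independent ones. Pointwise lower bounds were proved model by model: by Amorino and Gloter (2021) and Amorino and Nualart (2021) for continuous records, and by Amorino and Gloter (2022) for sampled scalar diffusions. For finite chains, Wolfer and Kontorovich (2019) determined, up to logarithms, the worst sample size among chains with a given gap and smallest stationary probability. The efficiency theorem of Greenwood and Wefelmeyer (1995) applies to general chains, but it is asymptotic and concerns a fixed linear functional.

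We study the problem near an arbitrary reversible chain $Q$, with invariant law $\nu$ and relaxation time $\tau<\infty$. The density lies between $1/2$ and $2$, and the observed chain, which need not be reversible, is comparable to $Q$ in the sense of Conditions 1 and 2 below. No constant depends on $Q$, so $Q$ may mix slowly and may change with $n$. There are three conclusions.

* At a point, on any state space and up to a term $\sqrt{\tau/n}$, the quantity $1/\nu(B)$ must be replaced by the mean hitting time of $B$. The optimal weight in (1.1) is the mean return time to $B$.
* On a finite space, estimating all stationary probabilities with small relative error $\epsilon$ takes a number of steps of exact order $t_{\rm cov}/\epsilon^2$.
* For random walks on a torus, up to $\sqrt{\tau/n}$, the pointwise and uniform risks over Hölder classes are read from the free field of $Q$. The same method shows that the rate $\log T/\sqrt T$, which appears as an upper bound in dimension two in Dexheimer *et al.* (2020), is the minimax uniform rate for Langevin diffusions on the two-dimensional torus with smoothness at least two.

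The pointwise argument follows the pattern of Donoho and Liu (1991), in which a linear estimator is matched with a hardest pair of alternatives. The uniform lower bounds need a different tool, Theorem 4.1, which we have not seen elsewhere.

Section 2 describes the model and lists the known results that we use. Sections 3 and 4 treat pointwise and uniform loss. Section 5 treats the torus.

## 2. Preliminaries

Let $Q$ be a transition kernel on a measurable space $E$, reversible with respect to a probability $\nu$. A $\sigma$-finite reference measure is covered by absorbing a known density into it. Write $\nu(v)=\int v\,d\nu$ and

$$\mathcal D(u,v)=\int u\,(I-Q)v\,d\nu,\qquad \mathcal D(v)=\mathcal D(v,v)=\frac12\iint(v(y)-v(z))^2\nu(dy)Q(y,dz).$$

Let $\tau$ be the least number $\ge1$ such that $\operatorname{var}_\nu(v)\le\tau\mathcal D(v)$ for all $v\in L^2(\nu)$. We assume $\tau<\infty$. For $w\in L^2(\nu)$ put

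$$\sigma(w)=\sup\{|\operatorname{cov}_\nu(w,v)|:\mathcal D(v)\le1\}.$$

DEFINITION 2.1. Let $\mathcal F$ be a set of $\nu$-densities with values in $[1/2,2]$. A *model* $\mathcal M$ is a set of pairs $(f,P)$, where $f\in\mathcal F$ and $P$ is a transition kernel with invariant law $\pi=f\nu$. One observes the stationary chain $X_1,\dots,X_n$. The minimax risks are

$$R_n(x)=\inf_{\hat f}\sup_{\mathcal M}\mathbb E|\hat f(x)-f(x)|,\qquad R_n^\infty=\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|_\infty .$$

DEFINITION 2.2. Let $V$ be a finite-dimensional space of bounded functions of $\nu$-mean zero, on which $\mathcal D$ is an inner product. The *free field* on $V$ is the standard Gaussian vector $\phi_V$ of $(V,\mathcal D)$.

Fix $\Lambda\ge1$. The upper bounds use only the first of the following conditions, and the lower bounds only the second.

CONDITION 1. For every $(f,P)\in\mathcal M$ and $v\in L^2(\nu)$,
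$$\mathcal D_P(v):=\int v(I-P)v\,d\pi\ge\mathcal D(v)/\Lambda .$$

CONDITION 2. The model contains pairs $(f,P_f)$, $f\in\mathcal F$, such that
$$\int \mathrm{KL}\big(P_f(y,\cdot),P_g(y,\cdot)\big)f(y)\nu(dy)\le\Lambda\,\mathcal D(\log(f/g)),\qquad\forall f,g\in\mathcal F .$$

The chains of Barker (1965) satisfy both conditions with $\Lambda=4$, whatever $Q$ is. Such a chain proposes $z$ from $Q(y,\cdot)$ and accepts it with probability $f(z)/(f(y)+f(z))$. Condition 1 holds because $f(y)f(z)/(f(y)+f(z))\ge1/4$. Condition 2 holds because two Bernoulli laws whose log-odds differ by $a$ have divergence at most $a^2/8$. Hence every model lying between this one family and the class of *all* chains obeying Condition 1, with $\Lambda\ge4$, satisfies both conditions.

Let $P_f^{(n)}$ be the law of the sample under $P_f$, and let $u=\log(f/g)$. The number $S=\int(f-g)u\,d\nu$ dominates both $\mathrm{KL}(f\nu,g\nu)$ and $\|f-g\|_2^2/2$. Also $S^2\le\|f-g\|_2^2\operatorname{var}_\nu(u)$, so $S\le2\tau\mathcal D(u)$. By the chain rule, Condition 2 gives

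$$\mathrm{KL}(P_f^{(n)},P_g^{(n)})\le(\Lambda n+2\tau)\,\mathcal D(\log(f/g)).\tag{2.1}$$

Below, $c$, $C$ and the constants in $\asymp$ depend only on $\Lambda$ unless otherwise stated. We use four known results.

LEMMA 2.1. (Talagrand (2014), Theorems 2.2.23 and 2.4.1) *Let $G$ be finite, let $(\phi_x)_{x\in G}$ be a centered Gaussian process, and put $d(x,y)^2=\mathbb E(\phi_x-\phi_y)^2$. If a process $Y$ satisfies*
$$\mathbb P\big(|Y_x-Y_y|>a\,d(x,y)\sqrt z+bz\big)\le2e^{-z},\qquad\forall z>0,\ x,y\in G,$$
*then $\mathbb E\max_{x,y}|Y_x-Y_y|\le C(a\,\mathbb E\max_x\phi_x+b\log|G|)$, with $C$ universal.*

LEMMA 2.2. (Talagrand (1996)) *If $\gamma$ is the standard Gaussian law on $R^m$ and $\mathcal W_2$ is the quadratic Wasserstein distance, then $\mathcal W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu,\gamma)$ for every probability $\mu$.*

LEMMA 2.3. (Berger's power inequality; see Pearcy (1966)) *For a bounded operator $A$ on a complex Hilbert space, $w(A)=\sup_{\|v\|=1}|\langle v,Av\rangle|$ satisfies $w(A^n)\le w(A)^n$.*

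LEMMA 2.4. (Ding *et al.* (2012)) *Let $E$ be finite with at least two points, let $Q$ be irreducible, and let $\phi$ be the free field on all functions of mean zero. Let $t_{\rm cov}$ be the mean time that $Q$ takes to visit every state, from the worst starting point. Then $t_{\rm cov}\asymp(\mathbb E\max\phi)^2$, with universal constants.*

## 3. Estimation under pointwise loss

For $(f,P)\in\mathcal M$ define

$$\ell_n(w)=\frac1n\sum_{k=1}^n\frac{w(X_k)}{f(X_k)},$$

so that $\mathbb E\ell_n(w)=\nu(w)$. Dividing by $f$ allows bounds that involve only $Q$.

PROPOSITION 3.1. *Let $n\ge\tau$.*

(a) *Under Condition 1, for $w\in L^2(\nu)$,*
$$\mathbb E(\ell_n(w)-\nu(w))^2\le C\,\frac{\sigma^2(w)+\tau\nu(w)^2}{n}.$$

(b) *Under Condition 2, if $1$ and $1+u$ belong to $\mathcal F$ and $n\mathcal D(u)\le1$, then $R_n(x)\ge c|u(x)|$.*

PROOF. (a) If $\pi(v)=0$, then $\pi(v^2)\le2\operatorname{var}_\nu(v)\le2\Lambda\tau\mathcal D_P(v)$. By the Lax–Milgram theorem there is such a $v$ with $(I-P)v=g$, where $g=w/f-\nu(w)$. Since $\operatorname{var}_\nu(f)\le1$,

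$$\mathcal D_P(v)=\pi(gv)=\operatorname{cov}_\nu(w,v)-\nu(w)\operatorname{cov}_\nu(f,v)\le\big(\sigma(w)+\sqrt\tau|\nu(w)|\big)\sqrt{\Lambda\mathcal D_P(v)}.$$

Thus $\mathcal D_P(v)\le C(\sigma^2(w)+\tau\nu(w)^2)$. Now write

$$\sum_{k=1}^ng(X_k)=\sum_{k=1}^n[v(X_{k+1})-Pv(X_k)]+v(X_1)-v(X_{n+1}).$$

The martingale differences have variance $\pi(v^2)-\pi((Pv)^2)=2\mathcal D_P(v)-\pi(g^2)$. Each boundary term has second moment at most $2\Lambda n\mathcal D_P(v)$. This proves (a).

(b) The logarithm is 2-Lipschitz on $[1/2,2]$. By (2.1), the two sample laws have divergence at most $4(\Lambda+2)$. Apply the two-point bound (Tsybakov (2009), Theorem 2.2). □

For $\nu(B)>0$, let $t_B(y)$ be the mean of the first time $k\ge0$ at which the chain $Q$, started at $y$, lies in $B$. Define

$$H(B)=\nu(t_B),\qquad W_B=1_B\,(1+Qt_B).$$

So $H(B)$ is the mean hitting time from equilibrium, and $W_B(y)$ is the mean return time from $y\in B$. It is classical that $1/H(B)$ is the capacity $\inf\{\mathcal D(v):v=1\text{ on }B,\ \nu(v)=0\}$; see Aldous and Fill (2002), Chapter 3.

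Fix $x\in E$ and a measurable $\omega:E\to[0,1]$ with $\omega(x)=0$. Assume that $B_\delta=\{\omega\le\delta\}$ has positive measure for every $\delta>0$. These sets are balls when $\omega(y)=\min\{1,L|y-x|^s\}$ and $\delta<1$.

THEOREM 3.1. (Hitting times) *Let $\mathcal F$ consist of all densities with values in $[1/2,2]$ such that $|f(y)-f(x)|\le\omega(y)$ for all $y$. Assume Conditions 1 and 2, let $n\ge\tau$, and put*

$$r_n=\inf_{0<\delta\le1}\Big\{\delta+\sqrt{H(B_\delta)/n}\Big\}.$$

*Then $R_n(x)\le C(r_n+\sqrt{\tau/n})$, and this bound is attained by (1.1) with a weight $W_{B_\delta}$. If $r_n\ge2\sqrt{\tau/n}$, then $R_n(x)\asymp r_n$.*

PROOF. (i) Let $B=B_\delta$ and drop it from the notation. If $v$ vanishes on $B$, then $\tau\mathcal D(v)\ge\operatorname{var}_\nu(v)\ge\nu(B)\nu(v^2)$. The operator $1_{B^c}Q1_{B^c}$ is self-adjoint and preserves positivity, so its norm is less than one. Summing its powers gives $t\in L^2(\nu)$.

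The Markov property gives $(I-Q)t=1-W$. Since $tW=0$, it follows that

$$\nu(W)=1,\qquad\operatorname{cov}_\nu(W,v)=-\mathcal D(t,v),\qquad\sigma^2(W)=\mathcal D(t)=H.\tag{3.1}$$

(ii) The estimator is $f_n(x)=\ell_n(Wf)$. Since $W\ge0$ and $|f-f(x)|\le\delta$ on $B$,

$$|f_n(x)-f(x)|\le2|\ell_n(W)-1|+\delta\,\ell_n(W).$$

By (3.1) and Proposition 3.1(a), the right side has mean at most $C\sqrt{(H+\tau)/n}+\delta$. Optimize over $\delta$.

(iii) Suppose $r_n\ge2\sqrt{\tau/n}$ and take $\delta=r_n/2$. As $H(E)=0$, we have $\delta\le1/2$. The definition of $r_n$ gives $H\ge n\delta^2\ge\tau$, and therefore $\nu(t^2)\le H^2+\tau H\le2H^2$.

Put $v=\min\{t/(2H),1\}$. From $(t-2H)_+\le t^2/(8H)$ we get $\nu(v)\ge3/8$. Truncation decreases $\mathcal D$, so $\mathcal D(v)\le1/(4H)$.

Let $u=\delta(\nu(v)-v)$. It is constant on $B$ and has oscillation at most $\delta$, so $1+u\in\mathcal F$. Also $n\mathcal D(u)\le1/4$ and $u(x)\ge3\delta/8$. Proposition 3.1(b) completes the proof. □

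*Remark 1.* (a) If $Q(y,\cdot)=\nu$, then $H(B)=1/\nu(B)-1$. This is the normalization of Campos and Dorea (2005).

(b) Every density $w$ supported in $B$ has $\operatorname{cov}_\nu(w,t_B)=-H(B)$. Hence $W_B$ minimizes $\sigma(w)$ among them, and the gain can be arbitrarily large. For example, let $\nu$ be uniform on $[-1,1]$, and let $a=\epsilon$ on $[-1,0)$ and $a=1$ elsewhere. From $y$, let $Q$ move with probability $a(y)$ to a new point with density proportional to $a$. For $B=[-h,h]$ and small $h$, the uniform weight has $\sigma^2\ge c/(\epsilon h)$, while $H(B)\le C(1/h+1/\epsilon)$.

## 4. Estimation under uniform loss

The first result concerns an arbitrary statistical experiment. It shows that a quadratic bound on divergences forces the risk of the Gaussian shift experiment, in every seminorm and with no dependence on dimension.

THEOREM 4.1. (Gaussian lower bound) *Let $(V,|\cdot|)$ be a finite-dimensional Euclidean space with standard Gaussian vector $\xi$. Let $\|\cdot\|_*$ be a norm on $V$, and let $\|\cdot\|$ be a seminorm on a space containing $V$. Suppose that laws $P_\theta$, indexed by $\Theta=\{\theta\in V:\|\theta\|_*\le r\}$, satisfy*

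$$\mathrm{KL}(P_\theta,P_{\theta'})\le\kappa|\theta-\theta'|^2,\qquad\forall\theta,\theta'\in\Theta.$$

*Then, with a universal $c>0$, every estimator satisfies*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|\ge c\,\min\Big\{\frac1{\sqrt\kappa},\frac r{\mathbb E\|\xi\|_*}\Big\}\,\mathbb E\|\xi\|.$$

PROOF. Step (i) uses a transportation argument of the kind found in Bobkov *et al.* (2001), and step (ii) uses the duality of Bobkov and Götze (1999).

Let $a$ be $c_0$ times the minimum in the statement, where $c_0\le1/512$ is chosen below. Let $\theta(\xi)$ be the Euclidean projection of $a\xi$ on $\Theta$. Draw the observation $Y$ from $P_{\theta(\xi)}$. Then draw $\xi'$ from the conditional law of $\xi$ given $Y$, independently of $\xi$ given $Y$. The kernel $M$ leading from $\xi$ to $\xi'$ preserves the law $\gamma$ of $\xi$.

(i) The kernel $M$ contracts entropy. Give $\xi$ another law $\mu$, and couple $\mu$ optimally with $\gamma$. The map $\theta(\cdot)$ is $a$-Lipschitz and divergence is jointly convex. Hence the two laws of $Y$ have divergence at most $\kappa a^2\mathcal W_2^2(\mu,\gamma)$. By data processing and Lemma 2.2,

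$$\mathrm{KL}(\mu M,\gamma)\le2c_0^2\,\mathrm{KL}(\mu,\gamma).\tag{4.1}$$

(ii) Put $m(\xi)=\mathbb E(\xi'\mid\xi)$. If $\mu$ has a bounded density with respect to $\gamma$, then $\int m\,d\mu$ is the mean of $\mu M$. Lemma 2.2 and (4.1) give

$$\Big|\int m\,d\mu\Big|\le\mathcal W_2(\mu M,\gamma)\le2c_0\sqrt{\mathrm{KL}(\mu,\gamma)}.$$

For $z\in V$ and $L>0$, let $F=\min\{\langle z,m\rangle,L\}$ and take $d\mu$ proportional to $e^Fd\gamma$. Then

$$\log\int e^Fd\gamma=\int F\,d\mu-\mathrm{KL}(\mu,\gamma)\le\sup_{k\ge0}\{2c_0|z|\sqrt k-k\}=c_0^2|z|^2 .$$

Letting $L\to\infty$, we obtain $\mathbb Ee^{\langle z,m(\xi)\rangle}\le e^{c_0^2|z|^2}$.

On $V$, the seminorm $\|\cdot\|$ is a supremum of linear forms. Lemma 2.1 with $b=0$, applied to finite sets of these forms, gives $\mathbb E\|m(\xi)\|\le Cc_0\mathbb E\|\xi\|$. Choose $c_0$ with $Cc_0\le1/4$. By Jensen's inequality,

$$\mathbb E\|\xi-\xi'\|\ge\mathbb E\|\xi-m(\xi)\|\ge\tfrac34\mathbb E\|\xi\|.\tag{4.2}$$

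(iii) Let $A$ be the event that both $a\xi$ and $a\xi'$ lie in $\Theta$. Markov's inequality gives $\mathbb P(A^c)\le1/256$. The Lipschitz constant of $\|\cdot\|$ on $V$ is at most $\sqrt{\pi/2}\,\mathbb E\|\xi\|$, so the Gaussian Poincaré inequality gives $\mathbb E\|\xi\|^2\le4(\mathbb E\|\xi\|)^2$. By the Cauchy–Schwarz inequality, $A^c$ contributes at most $\frac14\mathbb E\|\xi\|$ to the left side of (4.2).

Since $(\xi',Y)$ has the same law as $(\xi,Y)$,

$$\frac a2\,\mathbb E\|\xi\|\le\mathbb E\big(\|a\xi-a\xi'\|1_A\big)\le2\,\mathbb E\big(\|\hat\theta(Y)-a\xi\|1_{\{a\xi\in\Theta\}}\big)\le2\sup_\Theta\mathbb E_\theta\|\hat\theta-\theta\|.\qquad\square$$

PROPOSITION 4.1. *On any state space, assume Condition 2 and let $V$ be as in Definition 2.2. Suppose that $f_\theta=e^\theta/\nu(e^\theta)$ belongs to $\mathcal F$ whenever $\theta\in V$ and $\|\theta\|_\infty\le r$. Then*

$$R_n^\infty\ge c\min\Big\{r,\frac{\mathbb E\|\phi_V\|_\infty}{\sqrt{n+\tau}}\Big\}.$$

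PROOF. By (2.1), Theorem 4.1 applies with $\kappa=\Lambda n+2\tau$. Take $\|\cdot\|_*=\|\cdot\|_\infty$, and take as loss the oscillation $\sup-\inf$, which dominates $\|\cdot\|_\infty$ on $V$. We may assume $1/2\le\hat f\le2$. The oscillation of $\log\hat f-\theta$ is then at most $4\|\hat f-f_\theta\|_\infty$. □

For the upper bounds we need a discrete-time form of an inequality of Wu (2000). It does not require reversibility.

PROPOSITION 4.2. *Let $X_0,X_1,\dots$ be stationary with kernel $P$. For bounded $g$ put $\Phi(g)=\sup\{\pi(gz^2)-\mathcal D_P(z):\pi(z^2)=1\}$. Then*

$$\mathbb E\exp\sum_{k=1}^n\frac{g(X_{k-1})+g(X_k)}2\le e^{n\Phi(g)},\qquad\mathbb E\exp\sum_{k=1}^ng(X_k)\le\pi(e^g)\,e^{(n-1)\Phi(g)}.$$

PROOF. Let $A=e^{g/2}Pe^{g/2}$ on $L^2(\pi)$. The two expectations are $\langle1,A^n1\rangle$ and $\langle e^{g/2},A^{n-1}e^{g/2}\rangle$. By Lemma 2.3 it suffices to show $w(A)\le e^{\Phi(g)}$.

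Since $A$ preserves positivity, we need only consider $v\ge0$. Normalize $z=e^{g/2}v$ by $\pi(z^2)=1$. Then $\langle v,Av\rangle=1-\mathcal D_P(z)\le e^{-\mathcal D_P(z)}$, while $\pi(v^2)=\pi(e^{-g}z^2)\ge e^{-\pi(gz^2)}$ by Jensen's inequality. □

THEOREM 4.2. (Cover times) *Let $E$ be finite with at least two points, let $Q$ be irreducible, and let $\mathcal F$ consist of all densities with values in $[1/2,2]$. Under Conditions 1 and 2, for every $n\ge1$,*

$$R_n^\infty\asymp\min\Big\{1,\sqrt{t_{\rm cov}/n}\Big\}.$$

*The upper bound is attained by $\min\{f_n,2\}$, where $f_n$ is the $\nu$-density of the empirical distribution.*

PROOF. Let $\phi$ be as in Lemma 2.4 and let $\Gamma=\mathbb E\|\phi\|_\infty$. Since $\nu(\phi)=0$, we have $\mathbb E\max\phi\le\Gamma\le2\mathbb E\max\phi$, so $\Gamma^2\asymp t_{\rm cov}$. For $x\ne y$ let

$$\rho(x,y)=\mathbb E(\phi(x)-\phi(y))^2=\sup_v\frac{(v(x)-v(y))^2}{\mathcal D(v)}.$$

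Then $\rho\le C\Gamma^2$. Taking $v=1_{\{x\}}$ gives $1/\nu\{x\}\le\rho(x,y)$, and bounding a variance by a squared oscillation gives $\tau\le\max\rho$.

(i) The lower bound follows from Proposition 4.1 with $r=1/4$, since $\tau\le C\Gamma^2$.

(ii) For the upper bound we chain local times, as Kahn *et al.* (2000) and Ding *et al.* (2012) did for reversible chains. We may assume $n\ge\Gamma^2$. Put

$$L(x)=\frac1{n\pi\{x\}}\sum_{k=1}^n\frac{1_{\{X_{k-1}=x\}}+1_{\{X_k=x\}}}2,\qquad Y_x=\min\{L(x),4\}.$$

Fix $x\neq y$ and $0<u\le4$. Let $\beta=u/8$, $\lambda=\beta/((1+\beta)\Lambda\rho(x,y))$ and

$$g=\lambda\Big(\frac{1_{\{x\}}}{\pi\{x\}}-(1+\beta)\frac{1_{\{y\}}}{\pi\{y\}}\Big).$$

For every $z$,

$$\pi(gz^2)=\lambda\big(z(x)^2-(1+\beta)z(y)^2\big)\le\lambda(1+1/\beta)(z(x)-z(y))^2\le\mathcal D_P(z).$$

Thus $\Phi(g)\le0$, and Proposition 4.2 gives $\mathbb E\exp\{n\lambda(L(x)-(1+\beta)L(y))\}\le1$. If $Y_x-Y_y\ge u$, then $L(y)<4$ and $L(x)-(1+\beta)L(y)\ge u/2$. Therefore

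$$\mathbb P(Y_x-Y_y\ge u)\le\exp\Big\{-\frac{nu^2}{24\Lambda\rho(x,y)}\Big\}.$$

This is trivial for $u>4$. Lemma 2.1 now gives $\mathbb E\max|Y_x-Y_y|\le C\Gamma/\sqrt n$. Since $\pi(L)=1$, we have $\min Y\le1\le\max Y$, and so $\mathbb E\|Y-1\|_\infty\le C\Gamma/\sqrt n$.

Finally, $|\min\{fL,2\}-f|\le2|Y-1|$ and $|f_n-fL|\le\max_x1/(2n\nu\{x\})\le C\Gamma^2/n$. □

*Remark 2.* The loss in Theorem 4.2 is equivalent to the largest relative error in the stationary probabilities. The worst-case sample size of Wolfer and Kontorovich (2019) is of order $\tau/(\epsilon^2\min_x\nu\{x\})$, up to logarithms. Near the lazy walk on a cycle with $m$ states this is $m^3/\epsilon^2$, whereas the true order is $m^2/\epsilon^2$. On a planar square grid with $m$ states the two orders are $m^2/\epsilon^2$ and $m\log^2m/\epsilon^2$.

## 5. Estimation under translation invariance

Let $E=R^d/Z^d$ with Lebesgue measure $\nu$, and let $Q$ be a random walk with symmetric step $\zeta$. Then

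$$\mathcal D(v)=\sum_k\psi(k)|\hat v(k)|^2,\qquad\psi(k)=1-\mathbb E\cos(2\pi k\cdot\zeta).$$

Nothing is assumed about $\zeta$ beyond symmetry and $\tau<\infty$. The observed chain need not be translation invariant.

For $s=(s_1,\dots,s_d)$ with $s_j>0$, let $\|u\|_s$ be the maximum over $j$ of the Hölder norm of order $s_j$ in the $j$-th variable, taken uniformly in the other variables. Let $\mathcal F$ consist of all densities with values in $[1/2,2]$ and $\|f-1\|_s\le L$. Constants may now also depend on $d$, $s$ and $L$.

Put $D_\delta=\{k\in Z^d:|k_j|\le\delta^{-1/s_j}\ \forall j\}$. Let $V_\delta$ be the space of real trigonometric polynomials with mean zero and spectrum in $D_\delta$, and let $\phi_\delta$ be its free field. Define

$$S(\delta)^2=\mathbb E\phi_\delta(x)^2=\sum_{k\in D_\delta\setminus\{0\}}\frac1{\psi(k)},\qquad\Gamma(\delta)=\mathbb E\|\phi_\delta\|_\infty,$$

$$r_n=\inf_{\delta>0}\Big\{\delta+\frac{S(\delta)}{\sqrt n}\Big\},\qquad r_n^\infty=\inf_{\delta>0}\Big\{\delta+\frac{\Gamma(\delta)}{\sqrt n}\Big\}.$$

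Both $S$ and $\Gamma$ are nonincreasing and vanish for $\delta>1$.

We use the inequalities of Jackson and Bernstein (Nikol'skii (1975)). The first says that each $f\in\mathcal F$ is within $C\sum_jN_j^{-s_j}$, uniformly, of a trigonometric polynomial of degrees $N_1,\dots,N_d\ge1$. The second gives $\|\theta\|_s\le C\|\theta\|_\infty/\delta$ on $V_\delta$. It also provides, for $\delta\le1$, a grid $G$ with $\log|G|\le C\log(2/\delta)$ such that $\|\theta\|_\infty\le2\max_G|\theta|$ on $V_\delta$.

PROPOSITION 5.1. *Assume Condition 1. Suppose that $\nu(w)=0$ and*

$$\int|w|v^2d\nu\le b\,\big(\mathcal D(v)+\nu(v^2)/\tau\big),\qquad\forall v\in L^2(\nu).\tag{5.1}$$

*Then $\mathbb P\big(|\ell_n(w)|>C\sigma(w)\sqrt{z/n}+Cbz/n\big)\le2e^{-z}$ for all $z>0$.*

PROOF. Let $g=\lambda w/f$ with $|\lambda|\le1/(4\Lambda b)$. If $\pi(v^2)=1$, write $v=\nu(v)+v_0$, where $|\nu(v)|\le\sqrt2$. Applying (5.1) to $v_0$,

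$$\pi(gv^2)=\lambda\int wv^2d\nu\le|\lambda|\big(2\sqrt2\,\sigma(w)\sqrt{\mathcal D(v)}+2b\,\mathcal D(v)\big).$$

Hence $\Phi(g)\le4\Lambda\lambda^2\sigma^2(w)$.

Taking indicators in (5.1) gives $|w|\le2b$ a.e., so $|g|\le1$. From $\mathcal D(w)\le2\nu(w^2)$ we get $\nu(w^2)\le2\sigma^2(w)$. Since $\pi(g)=0$, it follows that $\log\pi(e^g)\le\pi(g^2)\le4\lambda^2\sigma^2(w)$.

Proposition 4.2 yields $\mathbb Ee^{\lambda n\ell_n(w)}\le e^{4\Lambda n\lambda^2\sigma^2(w)}$. Apply Chernoff's bound. □

THEOREM 5.1. (Free field) *In this setting, under Conditions 1 and 2 and for $n\ge\tau$,*

$$c\,r_n\le R_n(x)\le C\big(r_n+\sqrt{\tau/n}\big),\qquad c\,r_n^\infty\le R_n^\infty\le C\big(r_n^\infty+\sqrt{\tau/n}\big).$$

*The upper bounds are attained by convolution kernel estimators.*

PROOF. (i) We begin with the lower bounds. For $\delta=r_n^\infty/2$ we have $\Gamma(\delta)\ge\delta\sqrt n$. By Bernstein's inequality and $\|uv\|_s\le C\|u\|_s\|v\|_s$, we have $f_\theta\in\mathcal F$ for all $\theta\in V_\delta$ with $\|\theta\|_\infty\le c\delta$. Proposition 4.1 gives $R_n^\infty\ge c\delta$.

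For $\delta=r_n/2$ take

$$u(y)=\frac{c\delta}{S(\delta)^2}\sum_{k\in D_\delta\setminus\{0\}}\frac{\cos2\pi k\cdot(y-x)}{\psi(k)}.$$

Then $\|u\|_\infty=u(x)=c\delta$ and $\mathcal D(u)=c^2\delta^2/S(\delta)^2\le1/n$. For small $c$, Proposition 3.1(b) applies.

(ii) For the upper bounds take $\delta=2r+\sqrt{\tau/n}$, where $r$ is $r_n$ or $r_n^\infty$. By monotonicity, $S(\delta)\le\delta\sqrt n$ in the first case and $\Gamma(\delta)\le\delta\sqrt n$ in the second. In both cases $S(\delta)\le C\delta\sqrt n$.

Put $N_j=\lfloor\delta^{-1/s_j}/6\rfloor$. If some $N_j$ vanishes, then $\delta\ge c$ and the constant kernel suffices. Otherwise, let $F_N\ge0$ be the Fejér kernel, with coefficients $(1-|k|/N)_+$, and set

$$K=\bigotimes_j(2F_{2N_j}-F_{N_j}),\qquad J=\bigotimes_j(2F_{6N_j}-F_{3N_j})-1 .$$

Define $K^+\ge|K|$ and $J^+\ge|J|$ by changing every minus sign to a plus. All four kernels have spectrum in $D_\delta$, and $K^+$ and $J^+$ have integrals at most $3^d+1$. Our estimator is $f_n(x)=n^{-1}\sum_kK(x-X_k)$.

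Put $Z(y)=\ell_n(J(y-\cdot))$ and $m=\ell_n(1)-1$. For every trigonometric polynomial $q$ of degrees at most $3N_j$ we have $J*q=q-\nu(q)$, and hence

$$\ell_n(q)=\nu(q)+\int q\,(Z+m)\,d\nu.\tag{5.2}$$

Choose $p$ of degrees at most $N_j$ with $\|f-p\|_\infty\le C\delta$. Then $K*p=p$ and

$$|f_n(x)-\ell_n(K(x-\cdot)p)|\le C\delta\,\ell_n(K^+(x-\cdot)).$$

Applying (5.2) to $K(x-\cdot)p$ and to $K^+(x-\cdot)$, we obtain

$$|f_n(x)-f(x)|\le C\big(\delta+|m|+(K^+*|Z|)(x)\big).\tag{5.3}$$

Since $|\hat J|\le1$, Proposition 3.1(a) gives $\mathbb E|Z(y)|\le CS(\delta)/\sqrt n\le C\delta$ and $\mathbb E|m|\le C\delta$. This proves the pointwise bound.

(iii) It remains to show that $\mathbb E\|Z\|_\infty\le C\delta$ in the second case. Let $U=(I-Q+1/\tau)^{-1}J^+$. The Neumann series shows $U\ge\tau$, and the Fourier series shows $U\le C(S(\delta)^2+\tau)\le Cn\delta^2$. The elementary inequality

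$$(U(y)-U(z))\Big(\frac{v(y)^2}{U(y)}-\frac{v(z)^2}{U(z)}\Big)\le(v(y)-v(z))^2$$

gives

$$\int\frac{J^+v^2}{U}\,d\nu=\mathcal D(U,v^2/U)+\frac{\nu(v^2)}\tau\le\mathcal D(v)+\frac{\nu(v^2)}\tau .$$

By translation invariance, $w=J(y-\cdot)-J(y'-\cdot)$ satisfies (5.1) with $b=Cn\delta^2$. Moreover $\sigma^2(w)\le\mathbb E(\phi_\delta(y)-\phi_\delta(y'))^2$, again because $|\hat J|\le1$. Proposition 5.1 and Lemma 2.1 give

$$\mathbb E\max_{y,y'\in G}|Z(y)-Z(y')|\le C\big(\Gamma(\delta)/\sqrt n+\delta^2\log(2/\delta)\big)\le C\delta .$$

Since $Z\in V_\delta$ and $\mathbb E|Z(y)|\le C\delta$, the claim follows. □

For $0<\alpha\le2$ and $s_1=\dots=s_d=s$, define the following rates.

| | $a_T$ | $b_T$ |
|---|---|---|
| $d<\alpha$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $d=\alpha$ | $(\log T/T)^{1/2}$ | $T^{-1/2}\log T$ |
| $d>\alpha$ | $T^{-s/(2s+d-\alpha)}$ | $(\log T/T)^{s/(2s+d-\alpha)}$ |

COROLLARY 5.1. *In Theorem 5.1 let all $s_j=s$, and suppose $\psi(k)\asymp\min\{1,\Delta|k|^\alpha\}$ with $0<\Delta\le1$. If $T=n\Delta$ exceeds a constant, then, uniformly in $\Delta$,*

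$$R_n(x)\asymp n^{-s/(2s+d)}+a_T,\qquad R_n^\infty\asymp(\log n/n)^{s/(2s+d)}+b_T .\tag{5.4}$$

*The constants may also depend on $\alpha$ and on those in the assumption on $\psi$.*

PROOF. Here $\tau\asymp1/\Delta$ and $1/\psi(k)\asymp1+\Delta^{-1}|k|^{-\alpha}$. Put $N=\delta^{-1/s}$, and let $\chi_\beta$ be the Gaussian polynomial whose coefficients have variances $|k|^{-\beta}$, $0<|k|_\infty\le N$. By the contraction principle, $S$ and $\Gamma$ are comparable to the sums of the corresponding quantities for $\chi_0$ and $\Delta^{-1/2}\chi_\alpha$.

For $N\ge2$, according as $\beta<d$, $\beta=d$ or $\beta>d$,

$$\mathbb E\chi_\beta(x)^2\asymp N^{d-\beta},\ \log N,\ 1;\qquad\mathbb E\|\chi_\beta\|_\infty\asymp\sqrt{N^{d-\beta}\log N},\ \log N,\ 1 .$$

The upper bounds for the supremum follow from a union bound on a grid, applied to the whole sum if $\beta=d$ and to dyadic blocks otherwise.

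For $\beta<d$, the lower bound follows by comparison with $N^{-\beta/2}\chi_0$. Once a constant Gaussian term is added, $\chi_0$ has independent values on a grid of $(2\lfloor N\rfloor+1)^d$ points. For $\beta=d$, take $cN^{d/2}$ points at mutual distances at least $N^{-1/2}$. Each dyadic block of frequencies between $C\sqrt N$ and $N$ contributes at least $c$ to the variance of every increment. Sudakov's inequality then gives $c\log N$. The case $\beta>d$ is immediate.

Since the terms are monotone in $\delta$, the two contributions can be optimized separately. This gives (5.4), because $\sqrt{\tau/n}\asymp T^{-1/2}\le Ca_T\le Cb_T$. □

THEOREM 5.2. (Sampled diffusions) *Let all $s_j=s\ge2$. For $f\in\mathcal F$, consider the stationary diffusion on the torus*

$$dX_t=\nabla\log f(X_t)\,dt+\sqrt2\,dB_t,$$

*observed at times $\Delta,2\Delta,\dots,n\Delta$, where $0<\Delta\le1$ and $T=n\Delta$ exceeds a constant. Then (5.4) holds with $\alpha=2$, uniformly in $\Delta$. For a continuous record of length $T$, the pointwise and uniform minimax risks are of order $a_T$ and $b_T$.*

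PROOF. (i) Let $Q$ be the sampled kernel for $f=1$, so that $\psi(k)=1-e^{-4\pi^2\Delta|k|^2}$. For $z\ge0$ we have $z/(1+z)\le1-e^{-z}\le2z/(1+z)$. By the spectral theorem, the sampled kernel $P$ of any $f\in\mathcal F$ therefore satisfies

$$\mathcal D_P(v)\asymp\inf_w\int\big((v-w)^2+\Delta|\nabla w|^2\big)f\,d\nu\asymp\mathcal D(v).$$

So Condition 1 holds, and the upper bounds follow. For a continuous record, take $\Delta$ small.

(ii) By Girsanov's theorem, the continuous records under $f$ and $g$ have divergence at most $CT\int|\nabla\log(f/g)|^2d\nu$. Step (i) of Theorem 5.1 uses the model only through (2.1). It therefore applies with $n\mathcal D(v)$ replaced by $T\int|\nabla v|^2d\nu$. With the estimates for $\chi_2$ above, this gives the lower bounds $ca_T$ and $cb_T$ for the continuous record, and hence for any sample from it.

(iii) For the remaining terms we show that, if $f\in\mathcal F$ is smooth and its derivatives up to order two are bounded by a constant, then

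$$\mathrm{KL}(P_f^{(n)},P_1^{(n)})\le Cn\|f-1\|_2^2 .\tag{5.5}$$

Put $u=\log f$ and take expectations under $f=1$. The likelihood ratio on $[0,\Delta]$, given $X_0$, is $Z=e^{M-\langle M\rangle/2}$, where

$$M=\frac12\Big(u(X_\Delta)-u(X_0)-\int_0^\Delta\nabla^2u(X_t)\,dt\Big),\qquad\langle M\rangle=\frac12\int_0^\Delta|\nabla u(X_t)|^2dt,$$

and $\nabla^2$ is the Laplacian. Both variables are bounded, so $|Z-1-M|\le C(M^2+\langle M\rangle)$. The Burkholder–Davis–Gundy inequality gives

$$\mathbb E(Z-1-M)^2\le C\int|\nabla u|^4d\nu\le C\|u\|_2^2 .$$

The last step uses $\int(\partial_ju)^4=-3\int u(\partial_ju)^2\partial_j^2u$ and the Cauchy–Schwarz inequality.

Now condition on $X_0=y$ and on $B_\Delta\in R^d$. By the formula for the Brownian bridge, the conditional mean of $\int_0^\Delta\nabla^2u(X_t)dt$ equals $\sum_k\hat u(k)m_k(B_\Delta)e^{2\pi ik\cdot y}$. Here, with $\lambda_k=4\pi^2|k|^2$,

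$$|m_k|\le\lambda_k\int_0^\Delta e^{-\lambda_kt(\Delta-t)/\Delta}dt\le4 .$$

Parseval's identity in $y$ and Jensen's inequality give $\|\mathbb E(M\mid X_0,X_\Delta)\|_2\le3\|u\|_2$. Thus the likelihood ratio $\mathbb E(Z\mid X_0,X_\Delta)$ of one transition is within $C\|f-1\|_2$ of $1$ in $L^2$. Bounding divergence by $\chi^2$ and using the chain rule proves (5.5).

(iv) Let $\eta$ be a smooth function supported in $(-1/2,1/2)^d$, with $\int\eta=0$ and $\eta(0)=1$. Consider the densities $1+ch^s\eta((\cdot-x_i)/h)$, for a number of order $h^{-d}$ of bumps with disjoint supports, one of them centered at $x$. For small $c$ they belong to $\mathcal F$. Since $s\ge2$, (5.5) bounds their divergences from $f=1$ by $Cc^2nh^{2s+d}$.

With $h=n^{-1/(2s+d)}$, the two-point bound gives the first pointwise term in (5.4). With $h=(\log n/n)^{1/(2s+d)}$, the bound for many hypotheses (Tsybakov (2009), Theorem 2.5) gives the first uniform term. □

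*Remark 3.* (a) Let $d\ge3$ and $N_1\ge\dots\ge N_d\ge1$. Summing first over $k_1$ and then over $k_2$ gives

$$\sum_{k\ne0,\ |k_j|\le N_j}|k|^{-2}\asymp N_3\cdots N_d\,\log(2+N_2/N_3).$$

Inserted in Theorem 5.1, this accounts for the form of the anisotropic rates of Amorino and Gloter (2021). The two smallest smoothness indices drop out of the exponent, and a logarithm appears exactly when the second and third differ.

(b) The lower bound of Proposition 4.1 holds on every state space, but we have matched it only on finite spaces and tori. The estimators of Theorems 3.1 and 5.1 use $Q$ and the smoothness class, and no adaptation is claimed.
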